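# Additive-disturbance models for robust predictive control of stable SISO systems: order-optimal bounds on conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback tube-based Model Predictive Control (MPC) replaces a noisy plant by a model whose state is computed by an observer and whose additive disturbance varies freely in a fixed set. The conservatism that this step must introduce is determined, up to absolute constants, in the worst case over stable single-input/single-output (SISO) plants of order $n$ with a bounded scalar disturbance and bounded measurement noise. It is measured by the *price* of the model: the factor by which the noise bounds must grow for the plant to reproduce everything that the model allows.

For models with a scalar disturbance, which include those given by Luenberger observers, the optimal price is of order $n^2$. With vector disturbances it is of order $n$, and it is attained by passing the Kalman innovation through a causal filter bank. The constructions use the true plant, and their bounds depend only on $n$. The lower bounds allow models of any order and nonlinear observers. They are established on filtered outputs of a plant with a non-minimum-phase disturbance channel.

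As a consequence, a single model of order $n$ turns every constraint satisfaction problem that output feedback can solve with $cn$ times the actual noise, $c$ an absolute constant, into a solvable problem with measured state.

## 1 Introduction

The reduction of output feedback to state feedback under bounded noise goes back to [1]. An observer is run, its corrections are treated as an arbitrary bounded disturbance, and the constraints are tightened by the estimation error. This is the basis of output feedback tube MPC [2] and of the learning-based scheme of Terzi, Fagiano, Farina and Scattolini [3]. Those authors learn tight error bounds for each prediction horizon, but need one perturbed state-space model for recursive feasibility. They single out the derivation of a non-conservative model of this kind as a central difficulty.

Later contributions have mostly worked around it. Multi-step predictors are used directly through a multi-rate implementation in [4], and by falling back on earlier predictions in [5]. They are compared with state-space models, in stochastic settings, in [6, 7]. For a given feedback law, conservatism can be reduced by analyzing estimation and control errors jointly [8]. Exact separation is available with set-valued observers [9], whose state is a set. With Gaussian noise, the innovation form of the Kalman filter reproduces the output process exactly. We are not aware of a result that determines how closely this can be imitated with bounded noise.

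In this paper we answer that question for stable SISO plants of order $n$. The price of a model, defined in Section 2, bounds its loss simultaneously for all prediction horizons, constraints and controllers. The results are as follows, $c_0$ being an absolute constant.

| Model disturbance | Every plant has a model with price at most | For some plant, every model has price at least |
|---|---|---|
| scalar | $1+4(2n+1)^2$ | $n^2/4$ |
| vector | $1+4c_0n$ | $3n/8$ |

Thus bounded noise has no exact innovation form in general, but the loss can be bounded independently of time constants and signal-to-noise ratio. Moreover, the usual scalar innovation can waste a factor of order $n$, although only one signal is measured. The upper bounds describe what exact knowledge of the plant permits. The lower bounds apply however the model is learned.

The quadratic upper bound follows readily from an inequality of Boyd and Doyle [10]. The main contributions are the linear upper bound and the two lower bounds. The filter bank draws on the analytic partitions of unity of Bourgain [11], on damping by functions with positive real part as in Jones [12], and on the iteration of Rubio de Francia [13].

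Section 2 defines the models and their price, and Section 3 constructs them. Section 4 gives the consequences for MPC, Section 5 the lower bounds, and Section 6 some conclusions. Proofs are in the Appendix.

### Notation

Time $k$ ranges over all integers. The unit delay and the associated complex variable are denoted by $q$, so stable causal rational filters are analytic on the closed unit disc. For a function $f$ on the unit circle $\mathbb T$, or on $\mathbb T^2$, $\|f\|$ is the sum of the moduli of the Fourier coefficients of all its entries. For a real filter with one output, this is the peak-to-peak gain. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $\oplus$ is the Minkowski sum.

## 2 Problem formulation: the price of a perturbed model

Consider the plant
$$x(k+1)=Fx(k)+Gu(k)+Jv(k),\qquad z(k)=Cx(k),\qquad y(k)=z(k)+d(k),\tag{1}$$
with $x\in\mathbb R^n$ and scalar $u,v,d$.

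**Assumption 1** (Plant and noise)
- $F$ is Schur stable and $C\ne0$.
- $|v(k)|\le\bar v$ and $|d(k)|\le\bar d$, with $\bar v,\bar d>0$.
- Trajectories are defined for all $k$ and bounded in the past. □

We call $\omega=[v/\bar v,\ d/\bar d]^T$ the *noise*. It has *level* $\gamma$ if both components are bounded by $\gamma$ at all times. The actual noise has level 1.

The models used for design have the form
$$\begin{aligned}X(k+1)&=AX(k)+B_1u(k)+M_1w(k),&\quad w(k)&\in\mathbb W,\\ y(k)&=C_1X(k)+D_1w(k),& x(k)&\in PX(k)\oplus\mathbb E.\end{aligned}\tag{2}$$
Here $A$ is Schur stable, $\mathbb W$ is compact and convex, $\mathbb E$ is nonempty, and the dimensions of $X$ and $w$ are arbitrary.

**Definition 1** (Valid model) Model (2) is *valid* if there is an observer that computes $w(k)$ from the inputs and outputs up to time $k$ so that (2) holds along every plant trajectory of level 1. The observer may be nonlinear and time-varying. □

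The state $X(k)$ of a valid model is known when $u(k)$ is chosen. The designer then treats every sequence $w(k)\in\mathbb W$ as possible, and the next definition measures what this adds.

**Definition 2** (Price) The *price* $\kappa\le\infty$ of a valid model is the smallest level with the following property. For every $u$, every sequence $w$ in $\mathbb W$, every $k$ and every $e\in\mathbb E$, some plant trajectory of that level has input $u$, has the model's outputs at all times before $k$, and has $x(k)=PX(k)+e$. □

**Remark 1**
a) A Luenberger observer for a stable model of any order gives (2) with the scalar disturbance $w=y-C_1X$. The tubes of [2, 3] are computed by letting this signal vary freely.
b) Designs that retain the correlation between successive corrections, such as [8, 9], are not of the form (2).

## 3 Building models of low price: a filter bank approach

### 3.1 Preliminary considerations

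Write $y=G_u(q)u+H(q)\omega$, where $G_u=qC(I-qF)^{-1}G$ and $H=[\bar v\,qC(I-qF)^{-1}J,\ \bar d]$. Since $\bar d>0$, the Fejér–Riesz theorem gives
$$H=SU,\qquad U=[U_1,U_2],\qquad UU^*=1,\qquad U^*(q)=U(1/q)^T.$$
The scalar filter $S$ and its inverse are stable and causal. Each $U_i$ is a real polynomial of degree at most $n$ divided by $\prod_{j=1}^n(1-\bar\lambda_jq)$, with $|\lambda_j|<1$. The innovation
$$\iota=S^{-1}(y-G_uu)=U\omega$$
can be computed causally from the data.

The Boyd–Doyle inequality [10] states that a stable scalar filter of order $n$ satisfies
$$\|f\|\le(2n+1)\max_{\mathbb T}|f|.\tag{3}$$

### 3.2 Observer and state-space model

The observer maintains a noise sequence that explains the past data, and revises it at every step. It is parametrized by a real polynomial $\Gamma(q_1,q_2)$ with $\Gamma(q,q)=1$, to which we associate
$$K(\Gamma)=\max_{i=1,2}\big\|U_i(1/q_1)\,\Gamma(q_1,q_2)\,U(q_2)\big\|.$$
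The construction has four steps.

1. Expand $U^*(q_1)\Gamma(q_1,q_2)=\sum_tq_1^t\Lambda_t(q_2)$, where each $\Lambda_t$ is a column of two polynomials.
2. Define the noise estimate available at time $k$ by
$$\omega^k(t)=\sum_{s<k}(\Lambda_{t-s}\iota)(s)\quad(t<k),\qquad \omega^k(t)=0\quad(t\ge k).\tag{4}$$
3. Let $\hat x(k)$ be the state of (1) at time $k$ under the input $u$ and the noise $\omega^k$. Define $w=(w_x,w_y)$ by
$$\hat x(k+1)=F\hat x(k)+Gu(k)+w_x(k),\qquad y(k)=C\hat x(k)+w_y(k).\tag{5}$$
4. Let $\mathbb W$ and $\mathbb E$ be the ranges of $w(0)$ and $x(0)-\hat x(0)$ over all noise of level 1, and let $P=I$.

**Lemma 1** Let Assumption 1 hold. Then (5) is a valid model of order $n$ with price at most $1+2K(\Gamma)$. Its disturbance $w$ is obtained from $\iota$ by a causal finite impulse response filter. For $\Gamma=1$, $w(k)$ is a fixed vector times $\iota(k)$. □

*Proof.* See the Appendix. ■

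For $\Gamma=1$, (4) is the least-squares explanation of the data, and (5) is the steady-state Kalman predictor.

### 3.3 Selection of the filter bank and main result

The impulse response of $U$ can have mass of order one on each of $n$ different time scales. Then $K(1)$ contains about $n^2$ products, one for each pair of scales. A filter bank that separates the scales should leave only about $n$ of them. The filters must, however, be causal and reconstruct without delay. Also, one cannot spend a filter on every octave, because the number of octaves is not bounded in terms of $n$.

**Lemma 2** (Filter bank) There is an absolute constant $c_0$ such that, under Assumption 1, there are finitely many complex polynomials $\psi_j,\phi_j$ with
$$\sum_j\psi_j\phi_j=1,\qquad \sum_j\|\psi_j\overline{U_i}\|\,\|\phi_jU_l\|\le c_0n\quad\text{for } i,l\in\{1,2\},$$
where the bar denotes complex conjugation on $\mathbb T$. □

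*Proof.* See the Appendix. ■

**Theorem 1** Let Assumption 1 hold. Then:
1. the Kalman predictor gives a valid model of order $n$ with scalar disturbance and price at most $1+4(2n+1)^2$;
2. a stable, finite-dimensional, linear time-invariant observer gives a valid model of order $n$ with $w\in\mathbb R^{n+1}$ and price at most $1+4c_0n$. □

*Proof.* By (3), $K(1)\le2(2n+1)^2$. For the second claim, take $\Gamma=\sum_j\psi_j(q_1)\phi_j(q_2)$, so that $K(\Gamma)\le2c_0n$. Replacing its coefficients by their real parts preserves $\Gamma(q,q)=1$ and does not increase $K$, since $U$ has real coefficients. Apply Lemma 1. ■

**Remark 2** The proof gives no useful numerical value for $c_0$, and no bound on the degree of $\Gamma$ in terms of $n$. For any chosen degree, minimizing $K(\Gamma)$ subject to $\Gamma(q,q)=1$ is a convex problem, with the Kalman predictor as a feasible point. The order of (5) does not depend on this degree.

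## 4 MPC with the derived models

Let $u(k)=0$ for $k<0$. A *controller* is any rule that computes $u(k)$, $k\ge0$, from the outputs before $k$. A *specification* prescribes, for each $k\ge0$, a joint admissible set for $x(k)$, the inputs up to $k$ and the outputs before $k$. It is *met on the model* if it holds for all sequences $w$ in $\mathbb W$ and all $x(k)\in PX(k)\oplus\mathbb E$. Convexity is not required.

**Theorem 2** Let Assumption 1 hold, and let (2) be valid with price $\kappa<\infty$. Suppose that some controller meets a specification on the plant for all noise of level $\kappa$. Then:
1. the specification can be met on the model. Every feedback of $X(k)$ and past $w$ that does so also meets it on the actual plant, when driven by the observer;
2. if the specification is $(x(k),u(k))\in\mathbb Y$, there is a set $\mathbb X_\infty$, containing all possible $X(0)$, such that for each $X\in\mathbb X_\infty$ some $u$ satisfies
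$$(PX\oplus\mathbb E)\times\{u\}\subseteq\mathbb Y,\qquad (AX+B_1u)\oplus M_1\mathbb W\subseteq\mathbb X_\infty.\tag{6}$$
An MPC law whose only hard constraint is (6) on the first move is recursively feasible and satisfies the plant constraints, whatever its cost. □

*Proof.* See the Appendix. ■

By Theorem 1, one model achieves this with $\kappa\le1+4c_0n$ for all specifications. The cost may be built from multi-step predictors, as in [3].

We next relate the price to the multi-step bounds. For $p\ge0$, let $\tau_p$ be the smallest worst-case error of any predictor of $z(k+p)$ that uses the inputs and the outputs before $k$. The corresponding bound of the model is the half-width $\hat\tau_p$ of the set $C(\mathbb E\oplus\bigoplus_{i<p}PA^iM_1\mathbb W)$.

**Proposition 1** Let Assumption 1 hold. Then:
1. a valid model of finite price satisfies $\tau_p\le\hat\tau_p\le\kappa\tau_p$ for all $p$;
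2. for every $\bar p$ there is a valid model, with a nonlinear observer, such that $\hat\tau_p=\tau_p$ for all $p\le\bar p$. □

*Proof.* See the Appendix. ■

The optimal multi-step bounds can therefore be reproduced exactly over any finite horizon. The next section shows that even such a model cannot always be accurate for other uses.

## 5 Example: a plant that forces the loss

For $i=0,\dots,n-1$, let $\delta_i=100^{-i}$ and $\lambda_i=1-\delta_i$. Consider a plant (1) of order $n$ with
$$qC(I-qF)^{-1}J=B(q):=\prod_{i=0}^{n-1}\frac{q-\lambda_i}{1-\lambda_iq},\qquad \bar v=1,\qquad\bar d=\frac1{2n+1},\tag{7}$$
and any $G$. Such a realization exists because $\lambda_0=0$. All-pass filters with widely separated poles are the familiar near-extremal cases of (3).

**Theorem 3** Every valid model of (7) has price at least $3n/8$. If its disturbance is scalar, the price is at least $n^2/4$. In both cases, for any $\gamma$ below the stated bound there is a real polynomial $f$ such that, with $u=0$, the range of $f(q)y$ is more than $\gamma$ times wider on the model than on the plant. □

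*Proof.* See the Appendix. ■

Both orders in Theorem 1 are therefore optimal.

**Remark 3** Theorems 1 and 2 cover the ARX plants of [3], with $n$ the order of a state-space realization. The plant (7) is outside that subclass. We do not claim the lower bounds for ARX plants, or for specifications that involve only the current state and input.

## 6 Conclusions

In the worst case over stable SISO plants of order $n$, replacing the plant by a model with known state and additive disturbance costs a factor of order $n$ in the noise level. A linear observer attains this order, and nonlinear observers cannot improve it. With a scalar disturbance the cost is of order $n^2$, which the Kalman filter attains. Open questions include the cases in Remark 3, plants with several outputs, and learning the filter bank from finite data.

## Appendix

### Proof of Lemma 1

Write $\Gamma=\sum_jq_1^j\Gamma_j(q_2)$. If the sum in (4) is evaluated for all $t$, it gives $U^*\iota^k$, where $\iota^k=\sum_jq^j(1_{<k}\,\Gamma_j\iota)$ and $1_{<k}$ truncates a signal to times before $k$. For $t<k$ we have $\iota^k(t)=\Gamma(q,q)\iota(t)=\iota(t)$. Since $HU^*=S$, and $H$ and $S$ are causal,
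$$(H\omega^k)(t)=(H\omega)(t)\qquad(t<k).\tag{8}$$
Put $K_{t,i}=\|\Lambda_{t,i}U\|$. For noise of level 1, $|\Lambda_{t,i}\iota|\le K_{t,i}$ at all times, and $\sum_tK_{t,i}\le K=K(\Gamma)$. Hence $\omega^k$ has level $K$. By (8), each $e\in\mathbb E$ is the state at time 0 produced by a noise $\omega-\omega^0$ of level $1+K$ with zero past output.

The increment $\nu^k=\omega^{k+1}-\omega^k$ vanishes after $k$, and
$$\nu^k(t)=(\Lambda_{t-k}\iota)(k)\quad(t<k),\qquad \nu^k(k)=\sum_{j\ge0}(\Lambda_j\iota)(k-j).\tag{9}$$
By (8), it produces zero output before $k$. By (5) and (8), it produces the output $w_y(k)$ at time $k$ and the state $w_x(k)$ at time $k+1$.

The series $U^*$ has no positive powers, so $\Lambda_j=0$ for $j>\deg\Gamma$. Thus (9), and with it $w(k)$, is a fixed linear function of finitely many current and past values of $\iota$. If $\Gamma=1$, only $\iota(k)$ enters. In particular $\mathbb W$ is compact and convex, and the model is valid.

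Now take arbitrary $w(s)\in\mathbb W$. For each $s<k$, choose an increment $\nu^s$ of the form (9) that produces $w(s)$. Different $s$ may use different noises. The $i$th component of $\sum_{s<k}\nu^s(t)$ is bounded by $\sum_{j\ge0}K_{j,i}+\sum_{j<0}K_{j,i}\le K$. By superposition, this noise and the input $u$ produce the model's outputs before $k$ and its state at $k$. Adding the shifted noise associated with $e$ gives the trajectory required by Definition 2, at level $1+2K$. ■

### Proof of Lemma 2

Throughout, $V$ stands for $U_1$ or $U_2$, and integrals over $\mathbb T$ are taken with respect to arc length. The proof has three parts:
- Steps 1–3 find $O(n)$ long ranges of scales on which $V$ is nearly constant, and show that what remains has size $O(n)$.
- Steps 4–5 cover each of these ranges by one pair of filters.
- Steps 6–7 split the remainder by time scale and assemble the bank.

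**Step 1: a local scale.** The function $\mathcal P(t)=\sum_j(1-|\lambda_j|^2)/|t-\lambda_j|^2$ has integral $2\pi n$. Choose $N\lesssim n$ *nodes* that cut $\mathbb T$ into arcs, called *gaps*, on each of which $\int(1+\mathcal P)\le10^{-3}$. Let $\ell(q)$ be the distance from $q\in\mathbb T$ to the second nearest node. Then $\ell$ is 1-Lipschitz and $0<\ell\le10^{-3}$. Write
$$f\prec a\quad\text{if}\quad |f|+\ell|f'|\lesssim a\ \text{ almost everywhere}.$$
Note that $f\prec a$ and $g\prec b$ imply $fg\prec ab$. Call $a\ge0$ *regular* if $a(t)\asymp a(q)$ whenever $|t-q|\le\ell(q)/4$.

We have $|V|\le1$ in the disc. Let $|z|=1+h$ with $0<h\le1$. Suppose that some arc $I$ of length at least $h$ lies within distance $10h$ of $z$ and contains at most one node. Then
$$|V(z)|\le2.\tag{10}$$
Indeed, $|t-\lambda_j|\le11|z-\lambda_j|$ on $I$. The numbers $\epsilon_j=(|z|^2-1)(1-|\lambda_j|^2)/|z-\lambda_j|^2$ therefore satisfy $\sum\epsilon_j\le363\int_I\mathcal P<3/4$. Also $|1-\bar\lambda_jz|^2/|z-\lambda_j|^2=1-\epsilon_j$. The maximum principle for $V\prod_j(1-\bar\lambda_jz)/(z-\lambda_j)$ outside the disc gives $|V(z)|\le\prod_j(1-\epsilon_j)^{-1/2}\le2$.

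If $|z-q|\le\ell(q)/4$, the arc of length $h$ centered at $z/|z|$ qualifies. Cauchy's estimate then yields $V\prec1$.

**Step 2: clusters.** A $\delta$-*cluster* is a connected component of the union of the closed gaps of length at most $\delta$. Any two clusters are nested or disjoint. Each is determined by one of its longest gaps, so there are at most $N$ distinct clusters.

For a cluster $Q$, let $r$ be its length, fix a node $\zeta\in Q$, and let $R$ be the distance from $\zeta$ to the nearest node outside $Q$ (zero if there is none). Put $\xi=1-\bar\zeta q$. Then $\operatorname{Re}\xi\ge0$, $|\xi|=|q-\zeta|$ and $\ell\le|\xi|+r$.

Call $Q$ *isolated* if $R\ge100r$. In that case $R\le r+10^{-3}<2\cdot10^{-3}$. Its *collar* is
$$\mathcal A_Q=\{q\in\mathbb T:8r\le|\xi|\le R/8\},$$
on which $\frac78|\xi|\le\ell\le\frac98|\xi|$. Distinct collars are disjoint: for $q\in\mathcal A_Q$, the nodes of $Q$ are exactly those within twice the distance from $q$ to its nearest node.

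The bound (10) holds on the whole annulus $4r\le|z-\zeta|\le R/4$. To see this for $|z|=1+h$, put $z_0=z/|z|$ and take for $I$ the arc, on the same side of $\zeta$ as $z_0$, where $h\le|t-\zeta|-|z_0-\zeta|\le2h$. On it $4r\le|t-\zeta|\le3R/4$, so it has no node. Let $v_Q$ be the constant Laurent coefficient of $V$ on this annulus. Then $|v_Q|\le2$, and Cauchy's estimates for the other coefficients give
$$V-v_Q\prec r/|\xi|+|\xi|/R\quad\text{on }\mathcal A_Q.\tag{11}$$

An isolated cluster has two *ends* $e$. The inner end has radius $\sigma=r$ and region $\mathbb T_e=\{|\xi|\le8r\}$. The outer end has $\sigma=R$ and $\mathbb T_e=\{|\xi|\ge R/8\}$. Define
$$D_e=1+|\xi|/\sigma,\qquad T_e=D_e^{-4}\,\ell/\sigma.$$
Since $\ell\le\sigma D_e$, both functions are regular.

For distinct nested isolated clusters, radii of the same type differ by a factor of at least 100. For disjoint ones, the centers are at distance at least $R$. Ends of the same type with radii in $[s,2s)$ therefore have $s$-separated centers, and
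$$\sum_{e:\ s\le\sigma<2s}D_e(q)^{-2}\lesssim1\qquad\text{for all }q\text{ and }s>0.\tag{12}$$
As $T_e\le D_e^{-2}\min(\ell/\sigma,\sigma/\ell)$, it follows that
$$\sum_eT_e\lesssim1,\qquad \int T_e/\ell\lesssim1.\tag{13}$$

**Step 3: cores.** Let $\mu_e$ be the measure $\sigma^{-1/4}D_e^{-2}\ell^{-3/4}dt$ on $\mathbb T_e$, and $m_e$ its mass. On a subarc of length $h$ of a gap, $\int\ell^{-3/4}\lesssim h^{1/4}$, because $\ell$ is at least the distance to the nearer endpoint of the gap. Cut the gaps of length at least $\sigma$ into pieces of length between $\sigma$ and $2\sigma$. Together these contribute $\lesssim\sigma^{-1}\int D_e^{-2}\lesssim1$ to $m_e$. Hence, with $t_I$ a point of the gap $I$,
$$m_e\lesssim1+\sum_{|I|<\sigma}(|I|/\sigma)^{1/4}D_e(t_I)^{-2}.$$
For each gap, (12) bounds the sum over $e$ by a constant. Thus $\sum_em_e\lesssim N$.

For an isolated cluster set
$$m=10+m_{\rm in}+m_{\rm out},\qquad r'=m^2r,\qquad R'=R/m^2.$$
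Call it a *neck* if $r'\le R'$, and define its *core* as $\mathcal C_Q=\{r'\le|\xi|\le R'\}$. Let $\mathcal G$ be the complement in $\mathbb T$ of all cores. We claim that
$$\int_{\mathcal G}1/\ell\lesssim N.\tag{14}$$

For $q\in\mathcal G$, let $\delta$ be the power of two with $\delta/8<\ell(q)\le\delta/4$. The two nodes nearest to $q$ lie in one $\delta$-cluster $Q$, and we assign $q$ to $(Q,\delta)$. The points assigned to a pair have total length at most $r+\delta$, and contribute at most $8(1+r/\delta)$ to the integral. The sum of $r/\delta$ over all pairs is at most $\sum_I\sum_{\delta\ge|I|}|I|/\delta\le2N$. It remains to count the pairs with $\delta>r$ that receive a point.

For such a pair, the gaps adjacent to $Q$ are longer than $\delta$, so $\delta\le2R$. This leaves $O(1)$ values of $\delta$ if $Q$ is not isolated. If $Q$ is isolated and $16r'\le\delta\le R'/2$, an assigned point would satisfy
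$$r'\le\delta/8-r\le|\xi|\le\delta/4+r\le R',$$
and so would lie in a core. Only $O(\log m)$ values remain. Since $\sum_Qm\lesssim N$, (14) follows.

**Step 4: one filter for each neck.** For each end of a neck define
$$\Theta_e(q)=1+\int\Big(\frac{\sigma}{\ell(t)+1-\bar tq}\Big)^{1/2}d\mu_e(t),$$
with the principal square root. On the closed disc, $\Theta_e$ is analytic and the integrand has argument in $[-\pi/4,\pi/4]$. On $\mathbb T$ we have $|\ell(t)+1-\bar tq|\asymp\ell(t)+|q-t|\ge\ell(q)$. Consequently
$$|\Theta_e(q)|\asymp1+\int\Big(\frac\sigma{\ell(t)+|q-t|}\Big)^{1/2}d\mu_e(t),\qquad \ell|\Theta_e'|\lesssim|\Theta_e|.$$
Three further estimates follow.

(a) On $\mathbb T_e$, $|\Theta_e|^{-4}\lesssim D_e^8\ell/\sigma$. Indeed, the points $t\in\mathbb T_e$ within $\ell(q)/4$ of $q$ already contribute $\gtrsim D_e^{-2}(\sigma/\ell)^{1/4}$.

(b) $|\Theta_{\rm out}(\zeta)|\lesssim m$. For $|\xi|\le R/8$ we have $|\Theta_{\rm out}(\zeta)|\lesssim|\Theta_{\rm out}(q)|$, because $|q-t|\le2|\zeta-t|$ for $t\in\mathbb T_{\rm out}$. For $|\xi|\le R/16$ we have $|\Theta_{\rm out}'|\lesssim|\Theta_{\rm out}|/R$, because $|q-t|\ge R/16$.

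(c) For $|\xi|\ge16r$, $\Theta_{\rm in}-1\prec m(r/|\xi|)^{1/2}=(r'/|\xi|)^{1/2}$.

The filter of the neck is
$$g_Q=\beta^{12}\Big(\frac{\Theta_{\rm out}(\zeta)}{\Theta_{\rm out}\Theta_{\rm in}}\Big)^4,\qquad \beta=\frac{R'\xi}{(R'+\xi)(r'+\xi)}.$$
From $\operatorname{Re}\xi\ge0$ and the identities
$$1-\beta=\frac{r'}{r'+\xi}+\frac{\xi^2}{(R'+\xi)(r'+\xi)},\qquad \frac\xi\beta\frac{d\beta}{d\xi}=\frac{r'}{r'+\xi}-\frac\xi{R'+\xi},$$
we get $\beta\prec b:=\min(1,R'/|\xi|,(|\xi|+r)/r')$ on $\mathbb T$, and $\beta-1\prec r'/|\xi|+|\xi|/R'$ on $\mathcal A_Q$. Put
$$c_Q=\sum_{s\in\{r',R'\}}\min(s/|\xi|,|\xi|/s)^{1/2}.$$
Then:
- on $\mathbb T_{\rm in}$, $g_Q\prec\ell/r\asymp T_{\rm in}$, by (a) and (b);
- on $\mathbb T_{\rm out}$, $b\lesssim(m^2D_{\rm out})^{-1}$, so $g_Q\prec b^{12}m^4D_{\rm out}^8\ell/R\lesssim T_{\rm out}$;
- for $r'/2\le|\xi|\le2R'$, $g_Q-1\prec c_Q$, by (b), (c) and the bound on $\beta-1$;
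- on the rest of the collar, $g_Q\prec b\lesssim c_Q$.

We compare $g_Q$ with the plateau
$$\Pi_Q(\zeta e^{i\theta})=\Delta(\theta/R')-\Delta(\theta/r'),\qquad \Delta(s)=2(1-|s|/2)_+-(1-|s|)_+,\qquad|\theta|\le\pi.$$
It vanishes unless $r'\le|\theta|\le2R'$, equals 1 for $2r'\le|\theta|\le R'$, and satisfies $\Pi_Q\prec1$. A triangle function of height one has nonnegative Fourier coefficients with sum one, so $\|\Pi_Q\|\le6$. With $a_Q=T_{\rm in}+T_{\rm out}+c_Q1_{\mathcal A_Q}$, the four estimates above and (11) give
$$g_Q-\Pi_Q\prec a_Q,\qquad \Pi_Q(V-v_Q)\prec a_Q,\qquad g_Q\prec a_Q+1_{\mathcal C_Q}.\tag{15}$$

Let $a=1_{\mathcal G}+\sum_Qa_Q$, with the sum over necks. By (13), (14) and the disjointness of the collars,
$$\int a_Q/\ell\lesssim1,\qquad 0<a\lesssim1,\qquad\int a/\ell\lesssim N.\tag{16}$$
The functions $a_Q$, $a_Q+1_{\mathcal C_Q}$ and $a$ are regular. Indeed, $T_e\asymp1$ at the corresponding boundary of a collar and $c_Q\asymp1$ at the boundary of a core, which absorbs the jumps of the indicators.

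Finally set $\rho=1-\sum_Qg_Q^2$. The plateaus have disjoint supports, and $1-\sum\Pi_Q^2\prec a$. Also $g_Q^2-\Pi_Q^2\prec a_Q$. Therefore
$$\rho\prec a.\tag{17}$$

**Step 5: cost of the necks.** For Lipschitz $f$ and $s>0$, the Cauchy–Schwarz and Parseval relations give the Carlson–Beurling inequality
$$\|f\|^2\lesssim\int\big((1+s^2)|f|^2+s^{-2}|f'|^2\big).\tag{18}$$
It implies that
$$f\prec\tilde a,\ \ \tilde a\text{ regular}\quad\Longrightarrow\quad\|f\|\lesssim\int\tilde a/\ell.\tag{19}$$
To see this, cut $\mathbb T$ into arcs with $\int1/\ell\in[1/40,1/20]$, and take the associated piecewise linear partition of unity. Apply (18), with $s^2=1/\ell(q_0)$, to the piece of $f$ centered at $q_0$. Its norm is $\lesssim\tilde a(q_0)$, and summing gives (19).

By (15)–(17) and (19),
$$\|g_QV\|+\|g_Q\overline V\|\lesssim1,\qquad \sum_Q\|g_Q\rho V\|\lesssim\int\frac a\ell\sum_Q(a_Q+1_{\mathcal C_Q})\lesssim N.\tag{20}$$

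**Step 6: splitting the remainder.** Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb T$, and $c_1$ its norm on $L^2$. Following [13], put $W=\sum_{j\ge0}(2c_1)^{-j}\mathcal M^j\sqrt{a/\ell}$. Then
$$W\ge\sqrt{a/\ell},\qquad\mathcal MW\le2c_1W,\qquad\int W^2\lesssim N.$$
With $\alpha_t=(1-\ell(t))t$, define
$$\Phi(q)=\int\frac{1+\bar\alpha_tq}{1-\bar\alpha_tq}\,W(t)\,dt.$$
This function is analytic with positive real part on the closed disc. On $\mathbb T$, $|q-\alpha_t|\asymp\ell(t)+|q-t|\asymp\ell(q)+|q-t|$, so
$$\operatorname{Re}\Phi(q)\asymp\int\frac{\ell(t)W(t)\,dt}{(\ell(t)+|q-t|)^2},\qquad \ell(q)|\Phi'(q)|\lesssim\int\frac{\ell(q)W(t)\,dt}{(\ell(q)+|q-t|)^2}.$$
Let $W_q$ be the mean of $W$ over the arc $|t-q|\le\ell(q)/4$. The first integral is $\gtrsim W_q\gtrsim\sqrt{a(q)/\ell(q)}$. The second is $\lesssim\mathcal MW(t_0)\lesssim W(t_0)$ for each $t_0$ in that arc, hence $\lesssim W_q$.

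The first formula also gives $\int f\operatorname{Re}\Phi\lesssim\int W\mathcal Mf$ for $f\ge0$. By duality, $\int(\operatorname{Re}\Phi)^2\lesssim N$. Since $\Phi(0)$ is real, Parseval's identity gives $\int|\Phi|^2\le2\int(\operatorname{Re}\Phi)^2$. In summary,
$$|\Phi|^2\gtrsim a/\ell,\qquad \ell|\Phi'|\lesssim|\Phi|,\qquad\int|\Phi|^2\lesssim N.\tag{21}$$

For $s>0$, let $\chi_s=\sqrt{140}\,(\Phi/s)^2(1+\Phi/s)^{-4}$. We have the Calderón-type identity $\int_0^\infty\chi_s^2\,ds/s=1$. It is a Beta integral when $\Phi>0$, and extends analytically to $\operatorname{Re}\Phi>0$. By (17) and (21),
$$\rho\chi_sV\prec a\min(|\Phi|/s,\ s/|\Phi|)^2.$$
Apply (18) with the same $s$, integrate, and use (16) and (21):
$$\int_0^\infty\|\rho\chi_sV\|^2\frac{ds}s\lesssim\int a^2\Big(1+|\Phi|^2+\frac1{\ell^2|\Phi|^2}\Big)\lesssim N.\tag{22}$$
The same holds with $\overline V$ in place of $V$.

**Step 7: assembly.** Since $\sum g_Q^2=1-\rho$,
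$$1=\sum_Qg_Q\cdot g_Q(1+\rho)+\int_0^\infty(\rho\chi_s)\cdot(\rho\chi_s)\frac{ds}s.$$
Assign to a product $\psi\cdot\phi$ the cost $\|\psi\overline{U_i}\|\,\|\phi U_l\|$. By (20), (22) and Cauchy–Schwarz, the total cost of this decomposition is $\lesssim N\lesssim n$.

All factors are analytic on the closed disc. The map $s\mapsto\chi_s$ is norm-continuous, with norm $O(s^2)$ at zero and $O(s^{-2})$ at infinity. Replace the integral by a finite Riemann sum, and each factor by a Taylor polynomial. This gives finitely many polynomial pairs with total cost $\lesssim n$ and with $\|1-\sum\psi_j\phi_j\|\le(2n+1)^{-2}$. The additional pair $(1,\,1-\sum\psi_j\phi_j)$ restores the identity and, by (3), costs at most 1. ■

### Proof of Theorem 2

*Claim 1.* Run the given controller on the model. By Definition 2, every resulting history up to time $k$, with any $x(k)\in PX(k)\oplus\mathbb E$, is also a closed-loop history of the plant at level $\kappa$. It therefore meets the specification. Conversely, by validity, every history of the actual plant with the observer is a history of the model.

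*Claim 2.* Let $\mathbb X_\infty$ be the set of all states $X(k)$, $k\ge0$, that the model reaches under the given controller. For $X\in\mathbb X_\infty$, choose a history leading to it, and let $u$ be the controller's next input. The first inclusion in (6) follows from Claim 1. The second holds because $w(k)$ is free. Recursive feasibility and constraint satisfaction follow from (6) and validity, by induction. ■

### Proof of Proposition 1

*Claim 1.* Validity gives $\tau_p\le\hat\tau_p$. Next take $u=0$ and two model trajectories with the same $w$ before $k$, whose values of $z(k+p)$ differ by nearly $2\hat\tau_p$. Both are reproduced by the plant at level $\kappa$, with equal outputs before $k$. Dividing them by $\kappa$ shows that no predictor has worst-case error below $\hat\tau_p/\kappa$.

*Claim 2.* Let $x_u$ be the noise-free response of (1), and $z^0=z-Cx_u$. Let $\hat z_p(k)$ be the midpoint of the values of $z^0(k+p)$ consistent with the data before $k$. Its error is at most $\tau_p$. Also $\tau_p\le\tau_{p+1}$, since a predictor may ignore its last measurement. Define
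$$\eta_{\bar p}(k+1)=w_{\bar p}(k)=\hat z_{\bar p}(k+1),\qquad \eta_p(k+1)=\eta_{p+1}(k)+w_p(k)\quad(p<\bar p),$$
where $w_p(k)$ is $\hat z_p(k+1)-\eta_{p+1}(k)$ saturated at $\pm(\tau_{p+1}-\tau_p)$.

Then $|z^0(k+p)-\eta_p(k)|\le\tau_p$, by downward induction on $p$. This is immediate without saturation. With positive saturation,
$$\eta_p(k+1)-\tau_p\le\hat z_p(k+1)-\tau_p\le z^0(k+1+p)\le\eta_{p+1}(k)+\tau_{p+1}=\eta_p(k+1)+\tau_p,$$
and negative saturation is symmetric.

Take $X=(x_u,\eta_0,\dots,\eta_{\bar p})$, $y=Cx_u+\eta_0+w_y$, $PX=x_u+\eta_0C^T/(CC^T)$ and $\mathbb E=\{e:|Ce|\le\tau_0\}$. Let $\mathbb W$ be the box given by the saturation limits and by any valid bounds on $w_{\bar p}$ and $w_y$. This model is valid, and $\hat\tau_p=\tau_0+\sum_{i<p}(\tau_{i+1}-\tau_i)=\tau_p$ for $p\le\bar p$. ■

### Proof of Theorem 3

Take $u=0$, so that the model reads $y=h(q)w$ with $h=D_1+qC_1(I-qA)^{-1}M_1$. Put $\mathbb W_0=\{(w-w')/2:w,w'\in\mathbb W\}$ and
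$$\beta_i=\frac{\max_{w\in\mathbb W_0}|h(\lambda_i)w|}{\delta_i|B'(\lambda_i)|}.$$

*The price is at least $\frac38\sum\beta_i$.* For a real two-sided filter $f$, the half-width of the range of $f(q)y$ is $\|fH\|$ on the plant. On the model it is
$$L(f)=\sum_t\max_{w\in\mathbb W_0}|(fh)_tw|,$$
where $(fh)_t$ is the coefficient of $q^t$. Definition 2 gives $L(f)\le\kappa\|fH\|$ for polynomials $f$. Both sides are shift-invariant and norm-continuous. Hence the ratio for $f=1/B$ is a limit of ratios for polynomials. By (3), $\|H/B\|=1+\bar d\|B\|\le2$. It therefore suffices to show that $L(1/B)\ge\frac34\sum\beta_i$.

By partial fractions, the coefficient of $q^{-s-1}$ in $hw/B$, for $s\ge0$, is
$$\sum_l\frac{h(\lambda_l)w}{B'(\lambda_l)}\lambda_l^s.$$
Consider the disjoint windows $I_0=[0,10)$ and $I_i=[10^{2i-1},10^{2i+1})$ for $i\ge1$. The geometric distributions $\pi_l(I)=\delta_l\sum_{s\in I}\lambda_l^s$ satisfy $\pi_l(I_l)\ge0.9-e^{-10}>7/8$. On the window $I_i$, use a $w$ that attains the maximum in $\beta_i$. This gives
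$$L(1/B)\ge\sum_i\Big(\beta_i\pi_i(I_i)-\sum_{l\ne i}\beta_l\pi_l(I_i)\Big)\ge\sum_l\beta_l\big(2\pi_l(I_l)-1\big)\ge\tfrac34\sum_l\beta_l.$$

*Arbitrary disturbance.* Let a noise $\omega$ of level 1 produce an output $y$ that vanishes for $k<0$. The observer's responses to $\omega$ and $-\omega$ agree for $k<0$. Their half-difference $\tilde w$ thus vanishes for $k<0$, takes values in $\mathbb W_0$, and satisfies
$$\sum_{k\ge0}y(k)q^k=h(q)\sum_{k\ge0}\tilde w(k)q^k\qquad(|q|<1).\tag{23}$$
Choose $d=0$, $v(-s-1)=\lambda_i^s$ for $s\ge0$, and $v(k)=0$ for $k\ge0$. The output has transform $B(q)/(q-\lambda_i)$, which is analytic on the closed disc, so it vanishes for $k<0$. Evaluating (23) at $\lambda_i$ gives
$$|B'(\lambda_i)|\le\delta_i^{-1}\max_{w\in\mathbb W_0}|h(\lambda_i)w|.$$
Hence $\beta_i\ge1$ for every $i$, and $\kappa\ge3n/8$.

*Scalar disturbance.* Rescale so that $\mathbb W_0=[-1,1]$, and put $g=B/h$. Applying (23) to a unit pulse $v$ shows that $g=\sum_{k\ge0}g_kq^k$ is analytic in the open disc. Applying it to every causal $v$ with $|v|\le1$ shows that $\sum|g_k|\le1$.

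Since $\beta_i\ge1$, we have $h(\lambda_i)\ne0$, and so $g'(\lambda_i)=B'(\lambda_i)/h(\lambda_i)$. Therefore
$$\sum_i\frac1{\beta_i}=\sum_i\delta_i|g'(\lambda_i)|\le\sup_{k\ge1}\sum_ik\delta_i\lambda_i^{k-1}\le\frac32.$$
For the last inequality, the term $i=0$ is at most 1. Each other term is at most $e^{0.01}s_ie^{-s_i}$, where $s_i=k\delta_i$. At most one $s_i$ lies in $(0.1,10]$, and it contributes at most $1/e$ to $\sum s_ie^{-s_i}$. The smaller ones contribute less than $0.102$ and the larger ones less than $0.001$. The terms $i\ge1$ thus total less than $1/2$.

By Cauchy–Schwarz, $\sum\beta_i\ge2n^2/3$, and so $\kappa\ge n^2/4$. In both cases the polynomial $f$ of the statement is a shifted truncation of $1/B$. ■
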